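# On the Length of the Iteration Sequence in Primal-Dual Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia, Zhang and Ye proved that the iterates of the primal-dual interior-point method for linear programming converge under three conditions: every complementarity product stays above $\gamma$ times the average, every step is a full step or covers at least a fraction $\tau$ of the way to the boundary, and the centering parameters tend to zero R-linearly. We ask how far such a sequence can travel. We measure the total variation of each variable against its largest value on the initial level set of the duality gap. For a fixed number of variables and a fixed R-linear bound on the centering parameters, this ratio is $O(\tau^{-1}\log(2/\gamma))$, uniformly over all problem data. The order is attained with 17 variables and no centering, provided that $\tau$ is bounded away from one and $\gamma$ is below a fixed power of $\tau/2$. Without the step-length condition, the worst case lies between two positive powers of $1/\gamma$ as $\gamma\to0$.

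**Keywords:** Linear programming, Primal-dual interior-point algorithms, Length of iteration sequence.

## 1 Introduction

We are concerned with the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $1\le m<n$. Write $y$ for the dual slack, $z=(x,y)\in\mathbf R^{2n}$, and

$$\mathcal F=\{z\ge0: Ax=b,\ y-c\in\operatorname{range}(A^T)\},\qquad g(z)=x^Ty.$$

We assume that $\mathcal F$ contains a positive point. The solution set is $\mathcal S=\{z\in\mathcal F:g(z)=0\}$. As usual $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $e$ is the vector of ones. We study the method of Kojima, Mizuno and Yoshise [7] in the generic form used by Tapia, Zhang and Ye [9].

**Algorithm 1.** *Start from a positive $z^0\in\mathcal F$. For $k=0,1,\dots$, with $g_k=g(z^k)$:*

1. *Pick $\sigma^k\in[0,1)$ and find $\Delta x^k\in\ker A$, $\Delta y^k\in\operatorname{range}(A^T)$ with*
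$$Y^k\Delta x^k+X^k\Delta y^k=\sigma^k(g_k/n)e-X^kY^ke.$$
2. *Pick $\tau^k\in(0,1)$ and put $\alpha^k=\min(1,\tau^k\hat\alpha^k)$, where $\hat\alpha^k$ is the largest $\alpha$ with $z^k+\alpha\Delta z^k\ge0$.*
3. *Put $z^{k+1}=z^k+\alpha^k\Delta z^k$.*

The duality gap satisfies

$$g_{k+1}=(1-\alpha^k(1-\sigma^k))g_k. \tag{1.2}$$

Theorem 4.1(iii) of [9] states that $\{z^k\}$ converges under the following assumptions, whose labels we keep.

**A1** $g_k\to0$.

**A2** $\min(X^kY^ke)\ge\gamma g_k/n$ for all $k$, where $\gamma\in(0,1)$.

**A4** $\sigma^k\le\bar\sigma\delta^k$ for all $k$, where $\bar\sigma\ge1$ and $\delta\in(0,1)$.

**A6** $\tau^k\ge\tau$ for all $k$, where $\tau\in(0,1)$.

The proof gives more than convergence. It shows that the lengths

$$\ell_i=\sum_{k\ge0}|z_i^{k+1}-z_i^k|,\qquad i=1,\dots,2n,$$

are finite, by summing the estimate

$$\|\Delta z^k\|\le\beta'g_k+\beta''\sigma^k. \tag{1.3}$$

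However, $\beta'$ contains a Hoffman constant [6], which can be arbitrarily large for problems of a given size. So (1.3) does not say how many times the iterates may cross the feasible region before they settle. We ask how large $\ell_i/R_i$ can be, where

$$R_i=\max\{z_i:z\in\mathcal F,\ g(z)\le g_0\}.$$

This ratio does not change when the variables are rescaled.

Later work on the iteration sequence, notably by Bonnans and Gonzaga [3] and Potra [8], concerns its convergence, its limit and its asymptotic rate. Results that are uniform in the data have mainly concerned the central path. It is an arc of an algebraic curve of bounded degree (De Loera, Sturmfels and Vinzant [4]), although its total curvature can be exponential in $n$ (Allamigeon, Benchimol, Gaubert and Joswig [1]). For smooth convex programs it can have infinite variation (Gilbert, Gonzaga and Karas [5]). Building on Vavasis and Ye [11], Allamigeon, Dadush, Loho, Natura and Végh [2] designed a method, with a different search direction, whose iteration count is bounded in terms of $n$ alone. These results do not bound the length of Algorithm 1, which takes infinitely many steps and may move about in a wide neighborhood. We know of no earlier bound on that length that is independent of the data.

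The continuous analogue suggests a bound depending only on $n$. With $\sigma=0$ and infinitesimal steps, $XYe$ moves along a ray. The trajectory is then cut out by $n-1$ quadrics, and Bézout's theorem bounds the variation of $z_i$ by $2^{n-1}R_i$, however badly centered the starting point is. We show that the iteration behaves differently. In fixed dimension its worst-case length is finite, but of exact order $\tau^{-1}\log(1/\gamma)$ as $\gamma\to0$, for $\tau$ bounded away from one.

Section 2 collects standard facts. In Section 3 we replace (1.3) by an estimate that contains no Hoffman constant. The upper bound, Theorem 4.1, is proved in Section 4, and the matching lower bound, Theorem 5.1, in Section 5. Section 6 lists what remains open.

## 2 Preliminaries

Put $\kappa=n/\gamma\ge2$, and let $\mathcal N$ be the set of positive $z\in\mathcal F$ with $x_jy_j\ge g(z)/\kappa$ for all $j$. Thus A2 says that $z^k\in\mathcal N$. Let $V\le\binom nm$ be the number of vertices of the feasible region of (1.1). Norms are Euclidean.

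For $z,z'\in\mathcal F$ we have $(x-x')^T(y-y')=0$, that is,

$$x^Ty'+y^Tx'=g(z)+g(z'). \tag{2.1}$$

Taking $z'=z^0$ shows that each $R_i$ is finite.

At a positive $z\in\mathcal F$ let $g=g(z)$, $v=XYe$ and $D=X^{1/2}Y^{-1/2}$. Let $P$ be the orthogonal projection onto $D^{-1}\ker A$. The Newton system with right-hand side $w$ has the solution

$$D^{-1}\Delta x=P(XY)^{-1/2}w,\qquad D\Delta y=(I-P)(XY)^{-1/2}w. \tag{2.2}$$

Denote the solutions for $w=-v$ and $w=(g/n)e-v$ by $\Delta^az$ and $\Delta^cz$. The search direction is $(1-\sigma)\Delta^az+\sigma\Delta^cz$.

**Lemma 2.1** *If $z\in\mathcal N$, then $|\Delta^az_i|\le\sqrt\kappa\,z_i$ and $|\Delta^cz_i|\le\kappa z_i$ for all $i$.*

**Proof:** By (2.2), $|\Delta z_i|/z_i\le\sqrt{\kappa/g}\,\|(XY)^{-1/2}w\|$. The square of this norm is $g$ in the first case. In the second it is $(g/n)^2\sum_jv_j^{-1}-g\le\kappa g$. □

## 3 Critical Gaps

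We show that $\Delta^az$ is small unless the gap is close, on a logarithmic scale, to one of finitely many critical values. The data determine where these values lie, but their number is bounded in terms of $n$.

The tools come from [2]: the functions $m_j$ below (the "max central path"), the division of their domain into polarized intervals, and the tracking of singular values on such an interval. We apply them to the ordinary Newton direction at an arbitrary point of $\mathcal N$.

Let $\chi(u)=\min(u,1/u)$, with $\chi(0)=\chi(\infty)=0$.

**Theorem 3.1** *Let $z^0\in\mathcal N$. There is a set $\Lambda$ of at most $(n+1)^2V$ positive numbers such that every $z\in\mathcal N$ with $g=g(z)\le g_0$ satisfies*

$$|\Delta^az_i|\le6\kappa^{5/2}R_i\max_{\lambda\in\Lambda}\chi(g/\lambda),\qquad i=1,\dots,2n. \tag{3.1}$$

**Proof:** Fix $z^*\in\mathcal S$, and for $t\ge0$ let

$$m_j(t)=\max\{x'_j:Ax'=b,\ x'\ge0,\ (y^*)^Tx'\le t\}.$$

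By (2.1), $x^Ty^*+y^Tx^*=g$. Using this, and applying (2.1) to $z'=(x',y^*)$, we obtain

$$x_j\le m_j(g)\le2g/y_j\le2\kappa x_j,\qquad m_j(g_0)\le R_j. \tag{3.2}$$

*The intervals.* Each $m_j$ is nonnegative, nondecreasing, concave and piecewise affine. The region under its graph is the image of the primal feasible region under $x'\mapsto((y^*)^Tx',x_j')$, plus a quadrant. Hence every breakpoint is the value of $(y^*)^Tx'$ at a vertex, and one such value is zero. So $(0,g_0]$ splits into at most $V$ intervals on which

$$m_j(t)=p_j+q_jt,\qquad p_j,q_j\ge0,\qquad j=1,\dots,n.$$

Cut each of them at the points $p_j/q_j$ that it contains. This leaves at most $(n+1)V$ intervals $(t_-,t_+]$. Each has a partition $(B,N)$ of the indices such that, throughout the interval, $q_jt\le p_j$ for $j\in B$ and $p_j\le q_jt$ for $j\in N$. In particular,

$$0<p_j\le m_j(t)\le2p_j\quad(j\in B),\qquad 0<q_jt\le m_j(t)\le2q_jt\quad(j\in N). \tag{3.3}$$

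For each interval and $l=1,\dots,n-m$, define

$$\lambda_l=\min_{\substack{H\subset\ker A\\ \dim H=l}}\ \max_{0\ne u\in H}\frac{\|(u_j/q_j)_{j\in N}\|}{\|(u_j/p_j)_{j\in B}\|}\in[0,\infty]. \tag{3.4}$$

Let $\Lambda$ consist of all right endpoints $t_+$ and all finite positive $\lambda_l$. From now on we work in the interval containing $g$, and we write $\bar\chi$ for the maximum in (3.1). Note that $t_-/g\le\bar\chi$ and $g/t_+\le\bar\chi$.

*The block $P_{BN}$.* Define $\theta_l$ as in (3.4), but with the quotient $\|(D^{-1}u)_N\|/\|(D^{-1}u)_B\|$. Since $D_{jj}=x_j/\sqrt{v_j}$, (3.2) and (3.3) show that the numbers

$$\sqrt g\,D_{jj}/p_j\quad(j\in B),\qquad \sqrt g\,D_{jj}/(q_jg)\quad(j\in N)$$

lie in $[1/(2\kappa),2\sqrt\kappa]$. Therefore $\theta_l$ is within a factor $4\kappa^{3/2}$ of $\lambda_l/g$.

Write $P=UU^T$ with $U^TU=I$. By the Courant–Fischer theorem, the eigenvalues of $U_N^TU_N$ are $\theta_l^2/(1+\theta_l^2)$. Since $P_{BN}=U_BU_N^T$ and $U_B^TU_B=I-U_N^TU_N$,

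$$\|P_{BN}\|=\max_l\frac{\theta_l}{1+\theta_l^2}\le\max_l\chi(\theta_l)\le4\kappa^{3/2}\bar\chi. \tag{3.5}$$

*The components $x_B$ and $y_N$.* For $j\in B$ we have $p_jy_j^*\le m_j(t_-)y_j^*\le t_-$, so $x_jy_j^*\le2t_-$. For $j\in N$, concavity gives $x_j^*\le m_j(0)\le p_j\le q_jt_-$. Also $y_j\le2/q_j$, so $y_jx_j^*\le2t_-$.

From (2.2),

$$D^{-1}\Delta^ax=-PDy^*,\qquad D\Delta^ay=-(I-P)D^{-1}x^*.$$

The entries of $Dy^*$ are $x_jy_j^*/\sqrt{v_j}$. Hence, for $j\in B$,

$$\frac{|\Delta^ax_j|}{x_j}\le\frac{\|(Dy^*)_B\|+\|P_{BN}\|\,\|(Dy^*)_N\|}{\sqrt{v_j}}\le\kappa\Big(\frac{2nt_-}g+\|P_{BN}\|\Big)\le6\kappa^{5/2}\bar\chi.$$

The same calculation bounds $|\Delta^ay_j|/y_j$ for $j\in N$. Since $z_i\le R_i$, these components satisfy (3.1).

*The components $x_N$ and $y_B$.* For $j\in N$,

$$x_j\le2q_jg\le2(g/t_+)m_j(t_+)\le2\bar\chi R_j.$$

For $j\in B$, concavity gives $m_j(t_+)\ge(t_+/g_0)x_j^0\ge t_+/(\kappa y_j^0)$, so

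$$y_j\le2g/p_j\le4g/m_j(t_+)\le4\kappa\bar\chi R_{n+j}.$$

In both cases Lemma 2.1 gives (3.1). □

## 4 Length Results

Near a critical gap Theorem 3.1 gives no useful information. There we use the fact that every step pays a second-order price in $\sum_j\log x_jy_j$, the barrier term of the potential function of Todd and Ye [10].

Suppose that $\sum_k\alpha^k\sigma^k<\infty$, and let $k_0$ be the least index with

$$\sum_{k\ge k_0}\alpha^k\sigma^k\le1/\kappa. \tag{4.1}$$

Let $\nu_k=\max_i|z_i^{k+1}-z_i^k|/z_i^k$.

**Lemma 4.1** *Assume A2 and let $k_0\le p<q$. Then*

$$\sum_{k=p}^{q-1}\nu_k\le\sqrt\kappa\log(g_p/g_q)+1.$$

*If A6 also holds, then*

$$\sum_{k=p}^{q-1}\nu_k\le\frac{16}\tau\big(n\log(\kappa g_p/g_q)+1\big).$$

**Proof:** By Lemma 2.1 and (1.2), $\nu_k\le\sqrt\kappa(1-g_{k+1}/g_k)+\kappa\alpha^k\sigma^k$. This gives the first inequality.

Let $a_j$ and $b_j$ be the relative changes of $x_j$ and $y_j$ in step $k$. The Newton equation reads

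$$a_j+b_j=-\alpha^k+\alpha^k\sigma^k\frac{g_k}{nv_j^k}. \tag{4.2}$$

If $\alpha^k<1$, some variable decreases by the fraction $\tau^k$. If $\alpha^k=1$, then $\sigma^k\le1/2$ by (4.1), and $a_j+b_j\le-1/2$ at the index with the largest $v_j^k$. In both cases $\nu_k\ge\tau/4$.

For $u>-1$ we have $u-\log(1+u)\ge|u|\min(|u|,1)/4$. Together with (4.2), this gives

$$\sum_j\log\frac{v_j^{k+1}}{v_j^k}\le\kappa\alpha^k\sigma^k-\frac\tau{16}\nu_k.$$

Now sum over $k$, and use (4.1), $v_j^p\le g_p$ and $v_j^q\ge g_q/\kappa$. □

**Theorem 4.1** *Let $\{z^k\}$ be generated by Algorithm 1. Assume A2 and $\sum_k\alpha^k\sigma^k<\infty$. Then, for every $i$:*

(i) $\ell_i\le\big(k_0+213(n+1)^3V\sqrt\kappa\log\kappa\big)R_i$.

(ii) *Under A6,* $\ell_i\le\big(k_0+213(n+1)^3V\tau^{-1}\log\kappa\big)R_i$.

(iii) *Under A4 and A6, $\ell_i\le C\tau^{-1}\log(2/\gamma)R_i$, where $C$ depends only on $n$, $\bar\sigma$ and $\delta$.*

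**Proof:** A single step contributes at most $R_i$ to $\ell_i$, so the first $k_0$ steps contribute at most $k_0R_i$. Let $K=6\kappa^{5/2}$, and note that $\kappa K^2\le\kappa^{12}$. Call a step $k\ge k_0$ *near* $\lambda\in\Lambda$ if $\lambda/K\le g_k\le\lambda K$, and *far* if it is near no element of $\Lambda$.

The steps near a given $\lambda$ are consecutive. Apply Lemma 4.1 to all of them except the last, if there is a last. Including that step, they contribute at most

$$(208\,nT\log\kappa+1)R_i,$$

where $T=\sqrt\kappa$ in case (i) and $T=1/\tau$ in case (ii).

In the far steps, the terms $\alpha^k\sigma^k\Delta^cz^k$ contribute at most $R_i$ in total, by Lemma 2.1 and (4.1). By Theorem 3.1 and (1.2), the remaining terms contribute at most

$$KR_i\sum_{\lambda\in\Lambda}\ \sum_{k\text{ far}}(g_k-g_{k+1})\min\Big(\frac1\lambda,\frac\lambda{g_k^2}\Big).$$

In the inner sum, the terms with $g_k<\lambda/K$ add up to at most $1/K$. Those with $g_k>\lambda K$ add up to at most

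$$\int_0^\infty\frac{\lambda\,dt}{\max(t,\lambda K)^2}=\frac2K.$$

Thus $\ell_i/R_i\le k_0+1+|\Lambda|(208\,nT\log\kappa+4)$, which proves (i) and (ii).

Under A4 we have $k_0\le1+\log(\bar\sigma\kappa/(1-\delta))/\log(1/\delta)$. Since $V\le2^n$, (iii) follows. □

## 5 Zigzagging Sequences

We now show that both factors in Theorem 4.1(iii) are needed.

**Theorem 5.1** *For every $\bar\tau\in[1/2,1)$ there is a constant $C\ge1$ with the following property. If $0<\tau\le\bar\tau$ and $0<\gamma\le(\tau/2)^C$, then there are a problem (1.1) with $n=17$, $m=8$, and a sequence generated by Algorithm 1 with $\sigma^k\equiv0$, such that A1, A2 and A6 hold and some primal variable has*

$$\ell_i\ge C^{-1}\tau^{-1}\log(1/\gamma)\,R_i.$$

The idea is as follows. A Newton step updates a product by the linear part of its increment, and the multiplication obtained in this way is not associative. When short and long steps alternate, the failure of associativity has an oscillating part. We build a linear program in which one variable magnifies that part.

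### 5.1 A periodic identity

Write $\mathrm du^k=u^{k+1}-u^k$. For sequences $u,w$ that start at zero, let $u\circ w$ be the sequence that starts at zero and satisfies

$$\mathrm d(u\circ w)=u\,\mathrm dw+w\,\mathrm du.$$

This operation is bilinear and commutative. Let $J$ be a large integer and $h=1/(3J)$. Put $h_k=h$ for even $k$ and $h_k=2h$ for odd $k$. Define $f_1^0=0$, $\mathrm df_1^k=h_k$, and

$$f_2=f_1\circ f_1,\qquad f_3=f_1\circ f_2,\qquad f_4=f_1\circ f_3-f_2\circ f_2.$$

**Lemma 5.1** *The sequence $81f_4-45hf_3-132h^2f_2+128h^3f_1$ equals $0$ for even $k$ and $128h^4$ for odd $k$.*

**Proof:** By homogeneity we may take $h=1$. The quotients $f'=\mathrm df/h_k$ satisfy

$$f_2'=2f_1,\qquad f_3'=f_2+2(f_1)^2,\qquad f_4'=f_3-3f_1f_2+2(f_1)^3.$$

Induction gives the following values.

| | $k=2j$ | $k=2j+1$ |
|---|---|---|
| $f_1$ | $3j$ | $3j+1$ |
| $f_2$ | $9j^2-5j$ | $9j^2+j$ |
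| $f_3$ | $27j^3-30j^2+7j$ | $27j^3-3j^2+2j$ |
| $f_3'$ | $27j^2-5j$ | $27j^2+13j+2$ |
| $f_4'$ | $15j^2+7j$ | $15j^2+17j+2$ |

So $81f_4'-45f_3'-132f_2'+128$ equals $128$ on steps of length 1 and $-64$ on steps of length 2. □

Next we express these sequences through squares alone. Let $\zeta=(t,\eta,\xi_1,w_1,\dots,\xi_6,w_6)\in\mathbf R^{14}$, and define the linear forms

$$u_1=t,\qquad u_{2,3}=\xi_1\pm w_1,\qquad u_{4,5}=t\pm\frac{w_2-w_3}4,\qquad u_6=\frac{\xi_2-\xi_3}2,$$

$$\phi=\frac{1}{128h^4}\Big[81\Big(\frac{w_4-w_5}4-w_6\Big)-45h\,\frac{\xi_4-\xi_5}2-132h^2w_1+128h^3\xi_1\Big].$$

The equations

$$\mathrm d\eta=0,\qquad \mathrm d\xi_j=\mathrm du_j,\qquad \mathrm dw_j=\xi_j\,\mathrm du_j+u_j\,\mathrm d\xi_j\qquad(j=1,\dots,6) \tag{5.1}$$

can be solved successively. They give $\mathrm d\zeta=G(\zeta)\,\mathrm dt$ for a fixed polynomial map $G$.

Let $\hat\zeta^0$ have $\eta=1$ and all other entries zero, and put $\hat\zeta^{k+1}=\hat\zeta^k+h_kG(\hat\zeta^k)$ for $k<2J$. Along this sequence $t=f_1$ increases from 0 to 1, $\xi_j=u_j$, and $w_j=u_j\circ u_j$. Successively, all entries have total variation bounded independently of $J$. Bilinearity gives

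$$w_1=u_6=f_2,\qquad\frac{w_2-w_3}4=\frac{\xi_4-\xi_5}2=f_3,\qquad\frac{w_4-w_5}4-w_6=f_4.$$

By Lemma 5.1, $\phi(\hat\zeta^k)$ takes the values $0,1,0,1,\dots$

### 5.2 The linear program

Put

$$\beta=\frac{2\tau}{1+\tau},\qquad\bar\beta=\frac{2\bar\tau}{1+\bar\tau},\qquad0<\rho\le h^3,\qquad\epsilon=\rho^{130},\qquad\omega=\epsilon^3.$$

Constants in $O(\cdot)$ depend only on $\bar\tau$, and $J$ is taken large in terms of $\bar\tau$.

We use 17 pairs $(r_i,s_i)$, numbered from 0 and divided into two classes $\mathcal P$ and $\mathcal D$. In rows with two indices, the upper sign belongs to the first.

| $i$ | class | $r_i$ | $s_i$ |
|---|---|---|---|
| $0$ | $\mathcal P$ | $r_0$ | $1$ |
| $1$ | $\mathcal D$ | $(1+\epsilon)\eta-t$ | $1+(1-r_0)/\epsilon$ |
| $2$ | $\mathcal D$ | $\eta$ | $1$ |
| $2j+1,\ 2j+2$ for $j=1,4,5,6$ | $\mathcal P$ | $1\mp\rho\xi_j+\rho^2w_j$ | $\eta\pm\rho u_j$ |
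| $2j+1,\ 2j+2$ for $j=2,3$ | $\mathcal D$ | $\eta\mp\rho\xi_j+\rho^2w_j$ | $1\pm\rho u_j$ |
| $15$ | $\mathcal D$ | $r_{15}$ | $1+\beta\phi$ |
| $16$ | $\mathcal D$ | $r_{16}$ | $1+\beta(1-\phi)$ |

The third column is an invertible affine change of coordinates between $\zeta$ and $(r_1,\dots,r_{14})$. Through it, the last column becomes an affine function $q+Lr$. By inspection:

- $L$ is strictly lower triangular, and $L_{ij}=0$ when $i$ and $j$ are in the same class.
- $q_i=0$ for $i\in\mathcal P\setminus\{0\}$.
- The only nonzero entry in column 0 is $L_{1,0}=-1/\epsilon$. All other entries of $L$ are $O(\rho^{-4})$, and columns 15 and 16 vanish.

To obtain a linear program we perturb the last column. With $W=\operatorname{diag}(1,\omega,\dots,\omega^{16})$, impose

$$s=q+Mr,\qquad M=L-W^{-1}L^TW, \tag{5.2}$$

and set

$$(x_i,y_i)=(r_i,\omega^is_i)\quad(i\in\mathcal P),\qquad(x_i,y_i)=(s_i,\omega^ir_i)\quad(i\in\mathcal D).$$

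Because $WM$ is skew-symmetric, (5.2) consists exactly of the primal and dual equations of

$$\min\ x_0\quad\text{s.t.}\quad x_{\mathcal D}-M_{\mathcal{DP}}\,x_{\mathcal P}=q_{\mathcal D},\quad x\ge0. \tag{5.3}$$

This problem has 8 equations. Rows 15 and 16 are not perturbed, so $x_{15}+x_{16}=2+\beta$ and $R_{15}\le3$.

We start at $\zeta=\hat\zeta^0$, $r_0=r_{15}=r_{16}=1$. All $r_i$ and $s_i$ are then close to 1, and $1\le g_0\le2$. We take $\sigma^k=0$ throughout.

Let $\bar r,\bar s$ be obtained from $r,s$ by dividing the dual member of each pair $i\ge1$ by $g_k/g_0$. The dual rows of (5.2) with $i\ge1$ are homogeneous, so all rows $i\ge1$ also hold for $\bar r,\bar s$. From now on $\zeta$ denotes the coordinates of $\bar r$.

Let $a_i$ and $b_i$ be the relative changes of $x_i$ and $y_i$ in a step of length $\alpha<1$. The Newton equations are $a_i+b_i=-\alpha$. For $i\ge1$ they can be written

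$$\bar s_i\,\mathrm d\bar r_i+(1-\alpha)^{\pm1}\bar r_i\,\mathrm d\bar s_i=0, \tag{5.4}$$

with the plus sign on $\mathcal P$. In particular,

$$\mathrm d\bar r_i/\bar r_i=-a_i/(1-\alpha)\qquad(i\in\mathcal D). \tag{5.5}$$

Call a positive iterate *regular* if $x_0\le1$, $\bar r_1\le2$, $\bar r_{15},\bar r_{16}\le3$, and $\zeta$ is within $h^5$ of one of $\hat\zeta^0,\dots,\hat\zeta^{2J}$. At such an iterate $1/2\le x_1\le2/\epsilon$. For $i\ge2$ we also have $1/2\le\bar s_i\le3$ and $0<\bar r_i\le3$.

**Lemma 5.2** *A step of length $\alpha\in(0,\bar\beta]$ from a regular iterate satisfies*

(i) $\|\mathrm d\zeta\|=O(\rho^{-62})\,|\mathrm d\bar r_1|$;

(ii) $\mathrm d\zeta=-\mathrm d\bar r_1\big[G(\zeta)+O(|\eta-1|+\rho^2+\alpha\rho^{-122})\big]$;

(iii) $a_1=(1+O(\epsilon))\,\alpha x_0/(\epsilon x_1)$, *and* $-\alpha<a_0,b_0<0$.

**Proof:** Substitute $\mathrm d\bar s_i=(M\,\mathrm d\bar r)_i$ in (5.4) for $i=2,\dots,16$, and regard $\mathrm d\bar r_1$ as given. Up to an error $O(\omega\rho^{-4})$, the resulting $15\times15$ matrix is triangular, with diagonal entries at least $1/2$ and all entries $O(\rho^{-4})$. Its inverse is therefore $O(\rho^{-56})$, and $\mathrm d\bar r_i=O(\rho^{-60})|\mathrm d\bar r_1|$. Passing to $\zeta$ costs a factor $O(\rho^{-2})$. This proves (i).

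Now replace $M$ by $L$, $\bar s$ by $q+L\bar r$, and $1-\alpha$ by 1. The coefficients change by $O((\alpha+\omega)\rho^{-4})$. By the bounds just obtained, $\mathrm d\zeta$ changes by $O((\alpha+\omega)\rho^{-122})|\mathrm d\bar r_1|$.

In the simplified system, row 2 gives $\mathrm d\eta=0$, so $\mathrm dt=-\mathrm d\bar r_1$. Divide the difference of rows $2j+1$ and $2j+2$ by $2\rho$, and their sum by $2\rho^2$. When $\eta=1$ the result is

$$(1+\rho^2w_j)\,\mathrm du_j-\mathrm d\xi_j+\rho^2u_j\,\mathrm dw_j=0,\qquad \mathrm dw_j-\xi_j\,\mathrm du_j-u_j\,\mathrm d\xi_j=0.$$

For general $\eta$, some of the unit coefficients become $\eta$. These equations are (5.1) with coefficients perturbed by $O(|\eta-1|+\rho^2)$, which proves (ii).

Row 0 of (5.2) is $y_0=1+\epsilon^2r_1$. Hence $b_0=\mu b_1$ with $0<\mu\le2\epsilon^2$, and

$$a_0=-\alpha+\mu(\alpha+a_1).$$

Row 1, the bound on $\mathrm d\bar r_i$ and (5.5) give $x_1a_1=-x_0a_0/\epsilon+O(\epsilon)|a_1|$. Eliminating $a_0$ yields

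$$(x_1+O(\epsilon))\,a_1=(1-\mu)\,\alpha x_0/\epsilon.$$

This is the formula for $a_1$. It also shows that $0<-b_0=\mu(\alpha+a_1)=O(\epsilon)\alpha$, which completes (iii). □

### 5.3 The iteration sequence

Any step of length $\alpha<1$ that preserves positivity is a step of Algorithm 1. Its $\tau^k$ is the largest relative decrease of a variable.

**Proof of Theorem 5.1:** Take $\rho=h^3$. We choose the step-lengths in two phases.

*Phase 1: $k<2J$.* Choose $\alpha^k$ so that $\mathrm d\bar r_1=-h_k$. This is possible because, by (5.5) and Lemma 5.2(iii), $-\mathrm d\bar r_1$ is a positive multiple of $\alpha/(1-\alpha)$. Thus $\bar r_1$ falls from $1+\epsilon$ to $\epsilon$. We show by induction that the iterates are regular and that $x_0\ge1/2$.

By (5.5), $x_1\bar r_1$ does not increase, so $x_1\le2/h$ at the start of each step. Since $a_1<1$, Lemma 5.2(iii) gives $\alpha^k=O(\epsilon/h)$. Hence $x_0$ stays between $1-O(\epsilon/h^2)$ and 1.

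By Lemma 5.2(ii), the errors $E_k=\|\zeta^k-\hat\zeta^k\|$ satisfy

$$E_{k+1}\le(1+O(h_k))E_k+O(h_k\rho^2).$$

As $\sum_{k<2J}h_k=1$, it follows that $E_k=O(\rho^2)=O(h^6)$. Therefore

$$\phi(\zeta^k)=\phi(\hat\zeta^k)+O(h^2). \tag{5.6}$$

So in each step one of $x_{15},x_{16}$ rises by the fraction $\beta(1+O(h^2))$, and the other falls by the fraction $\frac\beta{1+\beta}(1+O(h^2))$. By (5.5), each of $\bar r_{15},\bar r_{16}$ is multiplied alternately by $1-\beta$ and $\frac{1+2\beta}{1+\beta}$, up to factors $1+O(h^2)$. The product of these two numbers is

$$\Gamma=1-\frac{2\beta^2}{1+\beta}\in(0,1).$$

Consequently, throughout the phase,

$$\tfrac12(1-\beta)\Gamma^J\le\bar r_{15},\bar r_{16}\le2. \tag{5.7}$$

The barred variables of pairs $2,\dots,14$ are close to 1, and pairs 0 and 1 stay positive. So the new iterate is regular, and the induction is complete.

The dual partner of the rising variable falls by at least the fraction $\beta(1-O(h^2))$. Since $\beta/\tau\ge2/(1+\bar\tau)>1$, we have $\tau^k\ge\tau$. Also, by (5.6),

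$$\ell_{15}\ge2J\beta(1-O(h^2))\ge J\tau. \tag{5.8}$$

*Phase 2: $k\ge2J$.* Choose $\alpha^k$ so that $b_1=-\beta$, that is, $\alpha^k+a_1=\beta$. Then $\alpha^k<\beta$, and $\bar r_1$ is multiplied by $(1-\beta)/(1-\alpha^k)\in(0,1)$. So the total variation of $\bar r_1$ in this phase is at most $\epsilon$.

By Lemma 5.2(i) and induction, the total variation of $\zeta$ is $O(\rho^{68})$, and that of $x_{15}$ and $x_{16}$ is $O(h)$. By (5.5), $\bar r_{15}$ and $\bar r_{16}$ change by a factor $1+O(h)$ in all. Hence the iterates remain regular, and $\tau^k\ge\beta>\tau$.

Bernoulli's inequality gives

$$\frac{1-\alpha^k}{1-\beta}=1+\frac{a_1}{1-\beta}\le(1+a_1)^{1/(1-\beta)}.$$

The product of the factors $1+a_1$ is at most $4/\epsilon$, because $1/2\le x_1\le2/\epsilon$. Thus, for all $k$,

$$\bar r_1\ge\epsilon\,(\epsilon/4)^{1/(1-\beta)}. \tag{5.9}$$

*Centrality.* In each step $x_0y_0/g_k$ is multiplied by $1+a_0b_0/(1-\alpha^k)>1$. For $i\ge1$ we have $x_iy_i/g_k=\omega^i\bar r_i\bar s_i/g_0$. Moreover $\log(1/\Gamma)=O(\tau^2)$. By (5.7) and (5.9), there is therefore a constant $C_1=C_1(\bar\tau)\ge1$ with

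$$\min(X^kY^ke)/g_k\ge(3J)^{-C_1}\exp(-C_1\tau^2J)\qquad\text{for all }k. \tag{5.10}$$

Take $J=\lfloor\log(1/\gamma)/(2C_1\tau^2)\rfloor$. If $\gamma\le(\tau/2)^C$ with $C$ large enough, then $J$ is as large as we have required, and

$$3J\le2\gamma^{-2/C}\log(1/\gamma)\le\gamma^{-1/(2C_1)}.$$

The right side of (5.10) is then at least $\gamma$, so A2 holds. Lemma 2.1 and A6 give $\alpha^k\ge\tau/\sqrt\kappa$, so A1 holds. The theorem now follows from (5.8) and $R_{15}\le3$. □

**Corollary 5.1** *Fix $n\ge17$, $\bar\sigma$, $\delta$ and $\bar\tau$, and let $C$ be as in Theorem 5.1. Consider the supremum of $\max_i\ell_i/R_i$ over all problems with $n$ variables and all sequences satisfying A1, A2 and A4.*

(i) *If A6 is also imposed, the supremum is $\Theta(\tau^{-1}\log(1/\gamma))$, uniformly for $\tau\le\bar\tau$ and $\gamma\le(\tau/2)^C$.*

(ii) *If A6 is not imposed, it is $\Omega(\gamma^{-1/C})$ and $O(\gamma^{-1/2}\log(1/\gamma))$ as $\gamma\to0$.*

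**Proof:** The upper bounds follow from Theorem 4.1 and the estimate of $k_0$ in its proof.

For $n>17$, append to (5.3) variables that are fixed at 1 by new equations, with dual slacks starting at 1. The same step-lengths produce the same values of the old variables. All products are at least $\gamma\prod_{l<k}(1-\alpha^l)$, and the gap is at most $n\prod_{l<k}(1-\alpha^l)$. So A2 persists, and (i) follows. For (ii) take $\tau=2\gamma^{1/C}$. □

Zigzagging also occurs when the fraction to the boundary is held constant.

**Corollary 5.2** *Fix $\tau\in(0,1)$, and run Algorithm 1 with $\sigma^k\equiv0$ and $\tau^k\equiv\tau$. Then $\max_i\ell_i/R_i$ is unbounded over problems with 17 variables and their strictly feasible starting points.*

**Proof:** Use (5.3) with $\beta=\tau$, which does not affect Lemma 5.2. Fix a large even $J$ with $4h<\tau$, and let $\rho\to0$. We show by induction that $\zeta^k\to\hat\zeta^k$ for $k\le J$.

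At iterate $k<J$, consider the trial step with $\mathrm d\bar r_1=-h_k$. By the estimates of Phase 1, its length tends to zero and the coordinates of its endpoint tend to $\hat\zeta^{k+1}$. The relative changes in pairs $0,2,\dots,14$ tend to zero. The relative decrease in pair 1 is at most $4h+o(1)$, since $\bar r_1\ge1/2$. Those in pairs 15 and 16 tend to $\tau$ and $\tau/(1+\tau)$, in some order.

So the actual step is $1+o(1)$ times the trial step, and the induction continues. For small $\rho$ we obtain $\ell_{15}\ge J\tau/2$. □

## 6 Concluding Remarks

The assumptions of [9] give more than convergence on each problem. They give one bound on the distance travelled for all problems of a given size. Lemma 4.1 explains its form. A step of relative size $\tau$ can use up a fraction of order $\tau^2$ of a complementarity product. Assumption A2 leaves room for about $\tau^{-2}\log(1/\gamma)$ such steps near each critical gap, and Theorem 5.1 shows that this many can be spent going back and forth. This motion is caused by the finite steps, since the continuous trajectories of the same problems have variation at most $2^{16}R_i$.

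The examples have coefficients of very different sizes, and we have not tried to reduce the exponent $C$. They limit what can be proved uniformly and are not meant to describe typical computations.

Three matters are not settled here: the exact power of $\gamma$ in Corollary 5.1(ii), the best dependence on $n$, and whether the order $\tau^{-1}\log(1/\gamma)$ is attained with $\tau^k$ exactly constant.
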